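\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{de}{Definition}[section]
\DeclareMathOperator{\sgn}{sgn}

\title{Maximin tests for conditionally symmetric white noise\\ under heteroskedasticity of unknown form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper finds the best worst-case local power of a white noise test when the volatility may depend on time and on the past in an unknown way. The null hypothesis is conditional symmetry. The alternatives are AR(1) and ARMA(1,1) models at a given lag, with a given moving average coefficient and conditionally symmetric unimodal errors. The volatility is restricted only by a condition that rules out exponential growth or decay, and this condition cannot be dropped. The limiting maximin power is that of a Gaussian shift, whose information is the lowest eigenvalue of a Schr\"odinger operator with a logarithmic potential. Explicit tests based on ratios of observations come arbitrarily close to it. For autoregressive alternatives, the information is a universal fraction of its i.i.d.\ Gaussian value, between $0.178$ and $0.260$ (numerically, $0.255$), and a critical zero-drift ARCH process is least favorable. For alternatives concentrated on a narrow band around frequency zero, the fraction is of the order of the bandwidth.
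\end{abstract}

\noindent\textit{Keywords:} Fisher information; Heteroskedasticity; Least favorable distribution; Maximin test; Testing for white noise; Zero-drift GARCH.

\section{Introduction}

Let $y_1,\dots,y_T$ be a time series whose volatility is unknown. We wish to test
\begin{equation}\label{null}
H_0:\ \text{for each $t$, the law of $y_t$ given $y_1,\dots,y_{t-1}$ is symmetric about zero.}
\end{equation}
Such a series is white noise whenever its variances exist. Its volatility may have trends, breaks, leverage effects or explosions.

In the time domain, portmanteau tests have been made robust to heteroskedasticity by Lobato, Nankervis and Savin (2001) and Dalla, Giraitis and Phillips (2022), among others. Guay, Guerre and Lazarov\'a (2013) obtained optimal detection rates for stationary data. Efficient inference on the conditional mean is available for GARCH errors (Ling and McAleer, 2003) and for piecewise smooth variance functions (Xu and Phillips, 2008; see also Zhu, 2019). Hodgson (2004) derived efficiency bounds for a location parameter under stationary ergodic, conditionally symmetric errors. These optimality results impose a stable structure on the volatility, and the efficiency bounds depend on that structure. Sign tests (Dufour, 1981; Campbell and Dufour, 1995) need no such structure for their level, but this leaves open how much power can be guaranteed.

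In the frequency domain, Gen\c{c}ay and Signori (2015) used wavelet variance ratios, and Liu, Zhu and Zhu (2020) refined their method into the multi-frequency-band (MFB) tests. The latter authors examined an unusually wide list of noises by simulation, from trending variances to non-stationary and zero-drift GARCH processes with Lyapunov exponent zero. Their list suggests a basic question: \emph{how much power can one test guarantee over all forms of heteroskedasticity, and which form is the worst?}

The MFB tests themselves guarantee no local power. Each wavelet variance ratio is an affine function of finitely many circular sample autocorrelations. If independent normal errors have standard deviation $\sigma(t/T)$, the asymptotic variances of these autocorrelations are multiplied by $\int\sigma^4/(\int\sigma^2)^2$, while their local means do not change (cf.\ Phillips and Xu, 2006). A step function makes this factor as large as we like.

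This paper answers the question for the following alternatives. Fix a lag $k\ge1$ and $\rho\in[-1,1]$. Define a predictor by $x_t=0$ for $t\le k$ and $x_{t+k}=\rho x_t+y_t$, and consider
\begin{equation}\label{alt}
H_{1T}:\ y_t=\theta x_t+\varepsilon_t,\qquad \theta=h/\sqrt T,\quad h>0.
\end{equation}
For $\rho=0$ this is $y_t=\theta y_{t-k}+\varepsilon_t$. For $|\rho|<1$ it is an ARMA model whose filter has squared gain $1+2\theta\sum_{j\ge1}\rho^{j-1}\cos(jk\omega)+O(\theta^2)$. When $|\rho|$ is near one, the departure from flatness is concentrated on bands with width of order $1-|\rho|$. Changing the signs of alternate blocks of $k$ observations turns $(\rho,\theta)$ into $(-\rho,-\theta)$, so negative $\theta$ is covered too.

We require the law of $\varepsilon_t$ given the past to be symmetric and unimodal. Its scale and shape may depend on $t$ and on the past in any way, provided that
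\begin{equation}\label{growth}
E\big|\log|x_t|\big|\le\ell_T\qquad(k<t\le T+k).
\end{equation}
Here $\ell_T$ is any sequence with $\ell_T\to\infty$ and $\ell_T/T\to0$. Our main result is that the best worst-case power of a level-$\alpha$ test of (\ref{null}) converges to
\[
\Phi\big(h\sqrt{\kappa_\rho}-z_\alpha\big),\qquad z_\alpha=\Phi^{-1}(1-\alpha),
\]
where $\kappa_\rho$ is the least Fisher information of a symmetric variable $X$ with $E\log|\rho+X|\le0$. For $\rho=0$, the corresponding constant under i.i.d.\ normal errors is $1$, and we prove $0.178<\kappa_0<0.260$. Unknown volatility therefore multiplies the required sample size by exactly $1/\kappa_0$, numerically about $3.9$. In this case a zero-drift ARCH process with Lyapunov exponent zero is least favorable, and knowing that the errors are conditionally normal does not help.

The reason is that $y_t/x_t$ follows a location model, while the terms $\log|\rho+y_t/x_t|=\log|x_{t+k}/x_t|$ telescope. The volatility can hide the signal only by being large relative to $x_t$. If it does so too often, the series explodes.

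Several ingredients are classical. Ratios of consecutive observations were used by Hurwicz (1950) and, under heteroskedasticity of unknown form, by Luger (2006). Minimizing Fisher information over a convex class is the method of Huber (1964). The least favorable process belongs to the model families of Li, Zhang, Zhu and Ling (2018) and Li, Guo and Zhu (2019). To our knowledge, the reduction to a logarithmic constraint, the resulting maximin power and its attainment over all adapted volatilities are new.

Some restriction like (\ref{null}) is unavoidable. As in Bahadur and Savage (1956), a very rare outlier can cancel any conditional mean, so a test valid for all martingale differences has no power. Also, the exact constant is obtained only for (\ref{alt}). For other given predictors, including higher order autoregressions, we prove a power guarantee under one further moment condition.

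Section 2 studies $\kappa_\rho$ and the associated score function. Section 3 constructs the tests and states their optimality. Section 4 gives two applications, and the Appendix contains the proofs.

\section{Least Fisher information and its score}

\subsection{The constant $\kappa_\rho$}

For a density $f$ on $\mathbb R$, let $J(f)=4\int\{(\sqrt f)'\}^2$ be its Fisher information for location, which is convex in $f$. Put
\[
V(r)=\tfrac12\log|r^2-\rho^2|,
\]
so that $\int Vf=E\log|\rho+X|$ when $X$ has an even density $f$. Let $\mathcal D$ be the set of even densities with $J(f)<\infty$ and $\int|V|f<\infty$, and define
\begin{equation}\label{kappa}
\kappa_\rho=\inf\Big\{J(f):f\in\mathcal D,\ \int Vf\le0\Big\}.
\end{equation}
Below, $\gamma$ is Euler's constant.

\begin{thm}\label{t1}
Let $|\rho|\le1$.

(i) The infimum in (\ref{kappa}) is attained at a unique density $f_\rho=u^2$. It is positive, bounded and unimodal, its tails decay at least exponentially, and $\int Vf_\rho=0$. For some $\lambda>0$,
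\begin{gather}
J(f)+\lambda\int Vf\ge\kappa_\rho\quad\text{for all }f\in\mathcal D,\label{lagr}\\
-4u''+\lambda Vu=\kappa_\rho u.\label{ode}
\end{gather}

(ii) The density $f_0$ is a scale mixture of centered normal densities. Moreover, $\kappa_0=2\exp(2e_0-1)$, where $e_0$ is the lowest eigenvalue of $-d^2/dr^2+\log|r|$ on $L^2(\mathbb R)$.

(iii) The constant $\kappa_\rho$ is nondecreasing in $|\rho|$, and
\[
0.178<\frac{e^{-\gamma}}{\pi}\le\kappa_0\le\frac{\pi^2e^{-2\gamma}}{12}<0.260,\qquad \kappa_1\le\frac12 .
\]
\end{thm}

A truncated series solution of the eigenvalue equation gives $e_0\approx-0.53$ and $\kappa_0\approx0.255$. These two approximations are not used in any proof.

\subsection{The score function}

The score of $f_\rho$ is $G=-2u'/u$. It is odd, continuous and positive on $(0,\infty)$, and (\ref{ode}) becomes
\begin{equation}\label{ric}
2G'=G^2+\kappa_\rho-\lambda V.
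\end{equation}
We need a version whose absolute value is bounded away from zero and infinity. Fix $\delta\in(0,\kappa_\rho)$. Choose $M>1$ with $2G'(M)\le\delta/4$, and then $d>0$ with $2d\max_{[0,M]}G+d^2\le\delta/4$. Set
\[
g(r)=\sgn(r)\,\{G(\min(|r|,M))+d\},
\]
where $\sgn(0)$ is an independent fair sign.

\begin{pro}\label{p1}
Such an $M$ exists. Let $U$ be uniform on $[-1,1]$. There is $\theta_0>0$ such that, for all $0<\theta\le\theta_0$ and all constants $S\ge0$, the variable $r=\theta+SU$ satisfies
\begin{equation}\label{key}
\frac2\theta\,Eg(r)\ \ge\ Eg^2(r)+\kappa_\rho-\delta-\lambda E\log|\rho+r| .
\end{equation}
\end{pro}

Inequality (\ref{key}) holds for every value of the current volatility. Its last term is the one that telescopes over time.

\section{Maximin tests}

For $k<t\le T$, let $r_t=y_t/x_t$, with $r_t=0$ if $x_t=0$, and put $g_t=g(r_t)$. Standardizing $\sum g_t$ at the end of the sample would not give a uniformly normal statistic, because the volatility can react to the running sum. We therefore standardize each term as it arrives. For a step size $\eta_T\in(0,1)$ and $n=T-k$, define
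\begin{equation}\label{stat}
v_{k+1}=1,\qquad v_{t+1}=(1-\eta_T)v_t+\eta_Tg_t^2,\qquad
Z_T=\frac1{\sqrt n}\sum_{t=k+1}^T\frac{g_t}{\sqrt{v_t}} .
\end{equation}
The test rejects when $Z_T>z_\alpha$. It does not depend on $h$.

Let $\mathcal P_{0,T}$ be the set of all laws satisfying (\ref{null}). Let $\mathcal P_{h,T}$ be the set of all laws satisfying (\ref{alt}) and (\ref{growth}) under which each $\varepsilon_t$ is symmetric and unimodal given $y_1,\dots,y_{t-1}$.

\begin{thm}\label{t2}
Suppose $|\rho|\le1$, $\ell_T\to\infty$, $\eta_T\ell_T\to0$ and $\eta_TT\to\infty$. Then

(i) $\sup_{P\in\mathcal P_{0,T}}|P(Z_T>z_\alpha)-\alpha|\to0$;

(ii) for every $h>0$,
\[
\liminf_{T\to\infty}\ \inf_{P\in\mathcal P_{h,T}}P(Z_T>z_\alpha)\ge\Phi\big(h\sqrt{\kappa_\rho-\delta}-z_\alpha\big).
\]
\end{thm}

Whenever $\ell_T\to\infty$ and $\ell_T/T\to0$, one may take $\eta_T=(T\ell_T)^{-1/2}$. Our main theorem says that no test does better than this bound with $\delta=0$. Define the maximin power
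\[
\pi_T(h)=\sup_\varphi\ \inf_{P\in\mathcal P_{h,T}}E_P\varphi,
\]
where $\varphi$ ranges over all tests, possibly randomized, with $E_P\varphi\le\alpha$ for every $P\in\mathcal P_{0,T}$.

\begin{thm}\label{t3}
Suppose $|\rho|\le1$, $\ell_T\to\infty$ and $\ell_T/T\to0$. Then, for every fixed $k\ge1$, $h>0$ and $\alpha\in(0,1)$,
\[
\lim_{T\to\infty}\pi_T(h)=\Phi\big(h\sqrt{\kappa_\rho}-z_\alpha\big).
\]
For $\rho=0$, the limit is unchanged if both hypotheses are restricted to errors $\sigma_t\zeta_t$, where $\zeta_t\sim N(0,1)$ is independent of $\sigma_t$ and the past.
\end{thm}

To identify the worst volatility, let $X_t$ be i.i.d.\ with density $f_\rho$, and consider
\begin{equation}\label{lf}
y_t=X_t\quad(t\le k),\qquad y_t=\theta x_t+|x_t|X_t\quad(t>k).
\end{equation}
For $\rho=\theta=0$ and $k=1$, this reads $y_t=\sigma_tX_t$ with $\sigma_t^2=y_{t-1}^2$ and $E\log X_t^2=0$. It is a zero-drift ARCH(1) process with Lyapunov exponent zero.

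\begin{pro}\label{p2}
(i) If $\ell_T/\sqrt T\to\infty$, model (\ref{lf}) belongs to $\mathcal P_{h,T}$ for large $T$. In this model, the most powerful level-$\alpha$ test of $\theta=0$ has limiting power $\Phi(h\sqrt{\kappa_\rho}-z_\alpha)$.

(ii) If $\liminf\ell_T/T\ge c>0$, then $\limsup\pi_T(h)\le\Phi(he^{-kc}\sqrt{\kappa_\rho}-z_\alpha)$. In particular, $\pi_T(h)\to\alpha$ if $\ell_T/T\to\infty$.
\end{pro}

Part (ii) shows that the condition $\ell_T/T\to0$ in Theorem \ref{t3} is sharp. Finally, the power guarantee extends in two directions when the logarithm of the predictor has increments bounded in mean square.

\begin{thm}\label{t4}
Take $\ell_T$ and $\eta_T$ as in Theorem \ref{t2}, and fix $C_0<\infty$. Consider alternatives (\ref{alt}) that satisfy (\ref{growth}) and $E\log^2|x_{t+k}/x_t|\le C_0$ for $k<t\le T$.

(i) The bound in Theorem \ref{t2}(ii) holds uniformly over all such alternatives with conditionally symmetric errors, unimodal or not.

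(ii) For $t>k$, replace the predictor by $x_t=y_{t-k}+\nu_t$, where $\nu_t$ is any given measurable function of $y_1,\dots,y_{t-k-1}$. Compute $Z_T$ with the score for $\rho=0$. Then Theorem \ref{t2}(i) still holds. Uniformly over all such alternatives with conditionally symmetric unimodal errors, the limiting power is at least $\Phi(h\sqrt{\kappa_0-\delta}-z_\alpha)$.
\end{thm}

After rescaling, part (ii) applies to every given linear direction $\sum_{j\ge k}b_jy_{t-j}$ with $b_k\neq0$. The guaranteed information is arbitrarily close to $\kappa_0b_k^2$, whatever the value of $C_0$. We do not claim that this is the maximin value for each direction.

\section{Applications}

\subsection{Application 1}

We first return to the noises and frequency bands of Liu, Zhu and Zhu (2020). Let $|\rho|<1$, and let the errors be conditionally symmetric and unimodal. Since $x_{t+k}=(\rho+\theta)x_t+\varepsilon_t$, we have $|x_t|\le C\max_s|\varepsilon_s|$ for large $T$. Fact (F1) in the Appendix gives $E\log^-|x_{t+k}|\le E\log^-|\varepsilon_t|$. Hence (\ref{growth}) holds as soon as
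\[
\ell_T\ge C+2E\max_{t\le T}\big|\log|\varepsilon_t|\big| .
\]
The expectation is $O(\log T)$ for their models N1--N7, with the EGARCH model read in its usual predictable form. Their models N8--N9 represent GARCH(1,1) processes with Lyapunov exponent zero, with and without drift. For these, $|\log\sigma_t^2|$ is at most $O(\log T)$ plus twice the maximum modulus of a centered random walk with finite variance, so the expectation is $O(\sqrt T)$. The single choice $\eta_T=T^{-3/4}$ thus gives the size and power of Theorem \ref{t2} in all these cases. Their non-martingale models N11--N12 lie outside (\ref{null}).

Under i.i.d.\ normal errors, the information for $h$ is $(1-\rho^2)^{-1}$. The fraction of it that can be guaranteed under heteroskedasticity is therefore exactly $(1-\rho^2)\kappa_\rho$. Take $k=1$ and $\rho=1-2^{-m}$, which gives a spectral peak about as wide as the lowest wavelet band at scale $m$. By Theorem \ref{t1}(iii),
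\[
0.178\cdot2^{-m}\le(1-\rho^2)\kappa_\rho\le2^{-m}.
\]
Under i.i.d.\ noise, the information grows like $2^m$, because about $2^m$ autocorrelations can be pooled. In the worst case over conditional heteroskedasticity it never exceeds $1/2$, whichever test is used.

\subsection{Application 2}

Suppose that we observe $x_{t+1}=\phi x_t+\varepsilon_t$ with $x_1=0$ and conditionally symmetric errors, and wish to test $\phi=\rho$ for some $|\rho|\le1$. Putting $y_t=x_{t+1}-\rho x_t$ reduces this to the problem of Section 3.

In particular, consider the unit root hypothesis against $\phi=1-h/\sqrt T$. Under the conditions of Theorem \ref{t3}, the maximin power tends to $\Phi(h\sqrt{\kappa_1}-z_\alpha)$, which lies strictly between $\alpha$ and $1$. The uniform detection rate is thus $T^{-1/2}$, in contrast with the familiar $T^{-1}$. Root-$T$ behavior at a unit root is known in the double autoregressive model (Ling, 2004). Theorem \ref{t3} shows that no volatility in our class forces a slower rate, and it gives the exact constant.

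\appendix
\section*{Appendix: Technical conditions and proofs}
\setcounter{section}{1}
\setcounter{equation}{0}

\begin{de}
A law is symmetric and unimodal if it is the law of $SU$, where $U$ is uniform on $[-1,1]$ and $S\ge0$ is independent of $U$.
\end{de}

By Khintchine's theorem, this includes every even density that is nonincreasing on $(0,\infty)$. We use three facts.

\medskip\noindent\textbf{(F1)} If $X$ is symmetric and unimodal and $l(r)$ is a nondecreasing function of $|r|$, then $El(a+X)$, when defined, is a nondecreasing function of $|a|$. Indeed, for fixed $S>0$ its derivative in $a$ is $\{l(a+S)-l(a-S)\}/(2S)$.

\medskip\noindent\textbf{(F2)} The variance of $\log|a+SU|$ is bounded uniformly over constants $(a,S)\neq(0,0)$. If $|a|\ge2S$, this variable ranges over an interval of length at most $\log3$. Otherwise $\log|a/S+U|$ has a bounded second moment.

Also, the functions $L_S(a)=E\log|a+SU|$, $S\ge0$, are equicontinuous at each $a\neq0$. To see this, write $L_S(a)=\log|a|+\Lambda(S/|a|)$ with $\Lambda(s)=E\log|1+sU|$. The function $\Lambda$ is continuous on $[0,\infty)$, and $\Lambda(s)-\log s\to-1$ as $s\to\infty$. So $\Lambda$ is uniformly continuous as a function of $\log s$.

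\medskip\noindent\textbf{(F3)} (McLeish, 1974.) If a martingale difference array $\{d_{T,t}\}$ satisfies $E\max_td_{T,t}^2\to0$ and $\sum_td_{T,t}^2\to s^2$ in probability, with $s$ constant, then $\sum_td_{T,t}\to N(0,s^2)$ in law.

\subsection*{Proof of Theorem \ref{t1}}

We begin with a strictly feasible density. Let $X$ have the $N(0,2)$ density $f_*$. Then $(1+X)^2/2$ is distributed as $\chi^2_{1+2N}$, where $N$ is Poisson with mean $1/4$. With $\Psi$ the digamma function,
\[
E\log(1+X)^2=\log4+E\Psi(\tfrac12+N)\le\log4+\Psi(\tfrac12)+2EN=\tfrac12-\gamma<0 .
\]
By (F1),
\begin{equation}\label{slater}
\int Vf_*<0\quad\text{for all }|\rho|\le1,\qquad J(f_*)=\tfrac12 .
\end{equation}

(i) Let $u_j^2$, with $u_j\ge0$, be a minimizing sequence. Then $u_j$ is bounded in $H^1(\mathbb R)$. Since $V^-$ is integrable and $\|u_j\|_\infty^2\le\|u_j'\|_2$, the integrals $\int V^-u_j^2$ are bounded, and so are the integrals $\int V^+u_j^2$. As $V(r)\to\infty$ for $|r|\to\infty$, a subsequence converges to some $u$ weakly in $H^1$, locally uniformly and in $L^2$. Both $J$ and $\int Vf$ are lower semicontinuous along it. Thus $u^2$ is a minimizer, and in particular $\kappa_\rho>0$.

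Problem (\ref{kappa}) is convex and has the strictly feasible point $f_*$. The Lagrange multiplier theorem gives (\ref{lagr}) for some $\lambda\ge0$. We have $\lambda>0$, because dilation makes $J$ arbitrarily small. Applying (\ref{lagr}) to $u^2$ gives $\int Vu^2=0$, so $u^2$ minimizes the left side of (\ref{lagr}). The Euler--Lagrange equation is (\ref{ode}).

Since $V$ is locally integrable, $u$ is $C^1$, and a solution of (\ref{ode}) is determined by its value and slope at one point. As $u\ge0$, it follows that $u>0$. As $u'(0)=0$, it also follows that $u^2$ is the only minimizer in (\ref{lagr}), and hence in (\ref{kappa}).

Because $|\rho|\le1$, we have $V\le0$ on $[0,|\rho|]$, and $V$ increases thereafter. So $\{\lambda V<\kappa_\rho\}$ is an interval $(-a,a)$. The function $u$ is strictly concave on $[0,a]$, and strictly convex and square integrable on $[a,\infty)$. Hence $u'<0$ on $(0,\infty)$. For large $r$ we have $u''\ge u$, so $(u'+u)e^{-r}$ increases to zero. Thus $u'\le-u$ there, which gives the tail bound.

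(ii) Let $\rho=0$. We use a product formula, in the way that Brascamp and Lieb (1976) did for log-concavity. Let $\mathcal C$ be the cone of functions in $L^2(\mathbb R)$ of the form $\int_{[0,\infty)}e^{-ar^2}\mu(da)$, $r\neq0$, with $\mu$ a positive measure. By Bernstein's theorem, these are the square integrable functions that are completely monotone in $r^2$. The cone is closed in $L^2$. Indeed, an almost everywhere convergent sequence of convex functions on $(0,\infty)$ converges everywhere, and pointwise limits preserve complete monotonicity.

The heat semigroup preserves $\mathcal C$, since it maps centered Gaussian functions to centered Gaussian functions. So does multiplication by $(b+r^2)^{-p}$ for $b,p>0$, since this factor is bounded and completely monotone in $r^2$. Let
\[
H_b=-4\frac{d^2}{dr^2}+\frac\lambda2\log(b+r^2).
\]
By Trotter's formula, $e^{-tH_b}$ preserves $\mathcal C$. The operator $H_b$ has discrete spectrum and a simple lowest eigenvalue $\beta_b$, with a positive even normalized eigenfunction $u_b$. Applying $e^{-t(H_b-\beta_b)}$ to a Gaussian function and letting $t\to\infty$ shows that $u_b\in\mathcal C$. Moreover,
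\[
J(u_b^2)+\lambda\int Vu_b^2\le\beta_b\le J(u^2)+\frac\lambda2\int\log(b+r^2)u^2\longrightarrow\kappa_0\qquad(b\downarrow0).
\]
Since $\int V^-u_b^2\le C\|u_b'\|_2$, this bounds $u_b$ in $H^1$. The compactness and uniqueness arguments in (i) now give $u_b\to u$ in $L^2$. So $u\in\mathcal C$, and $f_0=u^2$ is completely monotone in $r^2$. Being a density, it is a normal scale mixture.

By dilation, $\kappa_0$ is the minimum of $J(f)\exp(2\int Vf)$ over $\mathcal D$, and this minimum is attained at every value of $J$. The lowest eigenfunction is even, so
\[
e_0=\min_{f\in\mathcal D}\Big\{\frac{J(f)}4+\int Vf\Big\}=\min_{J>0}\Big\{\frac J4+\frac12\log\frac{\kappa_0}J\Big\}=\frac12+\frac12\log\frac{\kappa_0}2 .
\]

(iii) By (F1), $f_\rho$ is feasible for every $\rho'$ with $|\rho'|\le|\rho|$. This proves monotonicity, and (\ref{slater}) gives $\kappa_1\le1/2$. The standard logistic law has $J=1/3$ and $E\log|X|=\log(\pi/2)-\gamma$, which gives the upper bound on $\kappa_0$.

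For the lower bound, write a variable with density $f_0$ as $S\zeta$, with $\zeta\sim N(0,1)$ independent of $S$. Then $E\log S=-E\log|\zeta|=(\gamma+\log2)/2$. The Cauchy--Schwarz and Jensen inequalities give
\[
\kappa_0\ge\Big(\int|f_0'|\Big)^2=4f_0(0)^2=\frac2\pi(ES^{-1})^2\ge\frac2\pi e^{-2E\log S}=\frac{e^{-\gamma}}\pi .\qquad\Box
\]

\subsection*{Proof of Proposition \ref{p1}}

Suppose that $2G'>\delta/4$ on all of $(1,\infty)$. Then $G$ grows at least linearly, and (\ref{ric}) gives $G'\ge G^2/4$ for large $r$. This forces $G$ to become infinite at a finite point, which is impossible. So $M$ exists.

Let $G_M(r)=\sgn(r)G(\min(|r|,M))$. For $|r|>M$, equation (\ref{ric}) and $V(r)\ge V(M)$ give
\[
2G_M'(r)-G_M^2(r)=\kappa_\rho-\lambda V(M)-2G'(M)\ge\kappa_\rho-\lambda V(r)-\delta/4 .
\]
The resulting inequality also holds almost everywhere on $[-M,M]$, by (\ref{ric}). The derivative $G_M'$ is integrable and bounded below.

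Let $X$ be any symmetric variable. Then $EG_M(X)=0$ and $E\sgn(\theta+X)\ge0$, so
\begin{equation}\label{mean}
Eg(\theta+X)\ge\int_0^\theta EG_M'(s+X)\,ds\ge-C\theta .
\end{equation}
The function $G_M^2$ is uniformly continuous, and $g^2\le G_M^2+\delta/4$. Hence, for all small $\theta$ and uniformly in the law of $X$,
\begin{equation}\label{core}
\frac2\theta Eg(\theta+X)\ge Eg^2(\theta+X)+\kappa_\rho-\frac{3\delta}4-\frac\lambda\theta\int_0^\theta EV(s+X)\,ds .
\end{equation}
Now take $X=SU$, so that $EV(s+X)=\{L_S(\rho+s)+L_S(\rho-s)\}/2$ for $0<s\le\theta$. If $\rho=0$, this is at most $L_S(\theta)$ by (F1). If $\rho\neq0$, it is at most $L_S(\rho+\theta)+\delta/(4\lambda)$ for small $\theta$, uniformly in $S$, by (F2). This proves (\ref{key}). $\Box$

\subsection*{Proof of Theorem \ref{t2}}

It suffices to prove each assertion along an arbitrary sequence of laws from the class concerned. Write $\eta=\eta_T$ and $c_t=v_t^{-1/2}$, and let sums run over $k<t\le T$ unless indicated. The variables $g_t^2$ and $v_t$ stay in a fixed compact subset of $(0,\infty)$, and $|c_{t+1}-c_t|\le C\eta$.

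For $F\in C^2(0,\infty)$, Taylor's formula gives
\[
F(v_{t+1})-F(v_t)=\eta F'(v_t)(g_t^2-v_t)+O(\eta^2).
\]
Sum this with $F(v)=\log v$ and with $F(v)=2\sqrt v$, and divide by $\eta$. Since $\eta^{-1}+\eta n=o(n)$, we obtain
\begin{equation}\label{track}
\max_{k<j\le T}\Big|\sum_{t=k+1}^j(c_t^2g_t^2-1)\Big|=o(n),\qquad \sum c_tg_t^2=\sum c_t^{-1}+o(n),
\end{equation}
uniformly over all sample paths.

(i) Under $H_0$, the variables $c_tg_t$ are bounded martingale differences. The result follows from (\ref{track}) and (F3).

(ii) We may generate each $\varepsilon_t$ by first drawing its scale in Definition A.1 and then drawing an independent uniform variable. Let $E_t$ denote conditional expectation given everything drawn before this uniform variable. By (\ref{growth}), $x_t\neq0$ almost surely for $t>k$. Under $E_t$, the ratio $r_t$ has the law of $\theta+S_tU$ with $S_t$ known, and
\[
q_t:=\log|\rho+r_t|=\log|x_{t+k}|-\log|x_t| .
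\]
Put $m_t=E_tg_t$, and split $Z_T=N_T+D_T$, where
\[
N_T=n^{-1/2}\sum c_t(g_t-m_t),\qquad D_T=n^{-1/2}\sum c_tm_t .
\]

We first bound $D_T$. By Proposition \ref{p1},
\begin{equation}\label{drift}
\frac2\theta\sum c_tm_t\ge\sum c_t\{E_tg_t^2+\kappa_\rho-\delta-\lambda E_tq_t\}.
\end{equation}
The martingale differences $g_t^2-E_tg_t^2$ and $q_t-E_tq_t$ have bounded variances, the latter by (F2). So $E_t$ can be removed from the right side at a cost of $O_p(\sqrt n)$. In $\sum c_tq_t$, the coefficient of $\log|x_t|$ is $c_{t-k}-c_t=O(\eta)$, apart from $2k$ boundary terms with bounded coefficients. Therefore (\ref{growth}) gives
\[
E\Big|\sum c_tq_t\Big|\le C(1+\eta n)\ell_T=o(n).
\]
By (\ref{track}), the right side of (\ref{drift}) equals
\[
\sum\{c_t^{-1}+(\kappa_\rho-\delta)c_t\}+o_p(n)\ \ge\ 2n\sqrt{\kappa_\rho-\delta}+o_p(n).
\]
It follows that
\begin{equation}\label{D}
D_T\ge h\sqrt{\kappa_\rho-\delta}+o_p(1).
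\end{equation}

Next we treat $N_T$. Let $\tau$ be the first $j\le T$ with $\sum_{t\le j}|m_t|>n^{3/4}$, and let $\tau=T+1$ if there is none. By (\ref{mean}), $m_t\ge-C\theta$. Hence $D_T\ge n^{1/4}/C-C$ on $\{\tau\le T\}$. Since $EN_T^2$ is bounded,
\[
P(Z_T\le z_\alpha,\ \tau\le T)\to0 .
\]
Let $\widetilde N_T$ be obtained from $N_T$ by replacing $c_t(g_t-m_t)$ with an independent fair sign for each $t\ge\tau$. The event $\{t\ge\tau\}$ is known under $E_t$, so the new terms are bounded martingale differences. By (\ref{track}) and the definition of $\tau$, their squares sum to $n+o(n)$. Thus $\widetilde N_T\to N(0,1)$ by (F3). Finally, (\ref{D}) gives
\[
P(Z_T\le z_\alpha)\le P(\widetilde N_T+D_T\le z_\alpha)+o(1)\le\Phi\big(z_\alpha-h\sqrt{\kappa_\rho-\delta}\big)+o(1).\qquad\Box
\]

\subsection*{Proof of Theorem \ref{t3}}

The test in Theorem \ref{t2} has size $\alpha_T\to\alpha$. Multiplying it by $\min(1,\alpha/\alpha_T)$ gives a level-$\alpha$ test with the same limiting power. Since $\delta$ is arbitrary, $\liminf\pi_T(h)\ge\Phi(h\sqrt{\kappa_\rho}-z_\alpha)$. Restricting the two hypotheses cannot lower this bound.

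For the converse, fix $b\in(0,1)$ and put $f=(1-b)f_\rho+bf_*$. This density is positive, bounded, symmetric and unimodal, with all moments finite. By (\ref{slater}) and convexity,
\[
\int Vf<0,\qquad J:=J(f)\le\kappa_\rho+b/2 .
\]
Let $X_t$ be i.i.d.\ with density $f$, and consider
\begin{equation}\label{sub}
y_t=\theta x_t+\max(|x_t|,1)X_t .
\end{equation}
For $\theta=0$ this law belongs to $\mathcal P_{0,T}$. For $\rho=0$, the density $f$ is a normal scale mixture by Theorem \ref{t1}(ii), so the errors have the form $\sigma_t\zeta_t$ required in the last assertion.

We check (\ref{growth}). As $E\log|\rho+X_1|<0$, there is $p\in(0,1)$ with $E|\rho+X_1|^p<1$. Hence there is $\beta<1$ such that, for all small $\theta$,
\[
E|x_{t+k}|^p\le\beta E|x_t|^p+C .
\]
So $E\log^+|x_t|$ is bounded. The conditional density of $x_{t+k}$ given $y_1,\dots,y_{t-1}$ is at most $\|f\|_\infty$, so $E\log^-|x_{t+k}|\le2\|f\|_\infty$. Since $\ell_T\to\infty$, model (\ref{sub}) with $\theta=h/\sqrt T$ belongs to $\mathcal P_{h,T}$ for large $T$.

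Observing the $y_t$ is equivalent to observing
\[
w_t=\frac{y_t}{\max(|x_t|,1)}=\theta a_t+X_t,\qquad a_t=\frac{x_t}{\max(|x_t|,1)}\in[-1,1].
\]
Here $a_t$ is a function of $w_1,\dots,w_{t-1}$ that does not involve $\theta$. Append $T$ further observations of the same form, with $a_{T+t}=(1-a_t^2)^{1/2}$. This cannot reduce the best power, and now $\sum_{t\le2T}a_t^2=T$ exactly.

We expand the likelihood ratio in the standard way (cf.\ Swensen, 1985). Work under the null, where the $w_t$ are i.i.d., and let $E_t$ denote expectation given $w_1,\dots,w_{t-1}$. With $\theta=h/\sqrt T$, put
\[
\psi=-f'/f,\qquad \xi_t=\{f(w_t-\theta a_t)/f(w_t)\}^{1/2}-1 .
\]
Since $\sqrt f\in H^1$ and $|a_t|\le1$, we have $E_t\{\xi_t-\theta a_t\psi(w_t)/2\}^2=o(\theta^2)$ uniformly. Since $f>0$, we also have $2E_t\xi_t=-E_t\xi_t^2$. Truncating the i.i.d.\ integrable variables $\psi^2(w_t)$ shows that $T^{-1}\sum a_t^2\psi^2(w_t)\to J$ in probability and $T^{-1}E\max_t\psi^2(w_t)\to0$. Hence $\max_t|\xi_t|\to0$ and $\sum\xi_t^2\to h^2J/4$ in probability, while $\sum E_t\xi_t\to-h^2J/8$. The log likelihood ratio is therefore
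\[
2\sum_{t\le2T}\log(1+\xi_t)=\theta\sum_{t\le2T}a_t\psi(w_t)-\frac{h^2J}2+o_p(1).
\]
By (F3), it converges in law to $N(-h^2J/2,h^2J)$. The Neyman--Pearson lemma and Le Cam's third lemma bound the limiting power of every level-$\alpha$ test by $\Phi(h\sqrt J-z_\alpha)$. Let $b\downarrow0$. $\Box$

\subsection*{Proof of Proposition \ref{p2}}

For a constant $a\ge1$, replace $|x_t|X_t$ in (\ref{lf}) by $a|x_t|X_t$. The data are equivalent to $y_1,\dots,y_k$ together with the ratios $r_{k+1},\dots,r_T$. By symmetry, these ratios are i.i.d.\ copies of $\theta+aX_1$, independent of $y_1,\dots,y_k$. This is a location model with information $\kappa_\rho/a^2$. Its most powerful test has limiting power $\Phi(h\sqrt{\kappa_\rho}/a-z_\alpha)$.

Along each residue class modulo $k$, the sequence $\log|x_t|$ is a random walk with at most $T/k$ steps. The steps have bounded variance and mean $\mu(\theta)=E\log|\rho+\theta+aX_1|$. Differentiating the density and using the Cauchy--Schwarz inequality shows that $\mu'$ is bounded near zero. By (F1),
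\[
\mu(0)=\log a+E\log|\rho/a+X_1|\le\log a .
\]
Applying (\ref{lagr}) to the density of $aX_1$ gives $\mu(0)\ge0$. Hence
\[
E\big|\log|x_t|\big|\le(T/k)\log a+O(\sqrt T).
\]
Take $a=1$ for (i). For (ii), every $a\in[1,e^{kc})$ satisfies (\ref{growth}) for large $T$, and we let $a\uparrow e^{kc}$. $\Box$

\subsection*{Proof of Theorem \ref{t4}}

The proof of Theorem \ref{t2}(i) uses only that $x_t$ is a function of the past, so it remains to bound the power. Let $E_t$ denote expectation given the past, and put $X_t=\varepsilon_t/x_t$ and $q_t=\log|x_{t+k}/x_t|$. Set
\[
A=\tfrac14\log T,\qquad l(r)=\max(\log|r|,-A).
\]
The function $l$ has Lipschitz constant $T^{1/4}$. Let $0<s\le\theta$.

In case (i), we have $x_{t+k}/x_t=\rho+\theta+X_t$. By the symmetry of $X_t$,
\[
E_tV(s+X_t)\le\tfrac12E_t\{l(\rho+s+X_t)+l(\rho-s+X_t)\}\le E_tl(x_{t+k}/x_t)+2\theta T^{1/4}.
\]
In case (ii), we have $V(r)=\log|r|$ and $x_{t+k}/x_t=b_t+X_t$, where $b_t=\theta+\nu_{t+k}/x_t$ is known from the past. By (F1),
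\[
E_tV(s+X_t)\le E_tl(X_t)+\theta T^{1/4}\le E_tl(x_{t+k}/x_t)+\theta T^{1/4}.
\]
In both cases $\theta T^{1/4}\to0$ and $0\le l(x_{t+k}/x_t)-q_t\le q_t^2/A$. Since $Eq_t^2\le C_0$, inequality (\ref{core}) yields (\ref{drift}) up to an error $o_p(n)$, with $\kappa_0$ in case (ii). The variances of $q_t-E_tq_t$ are at most $C_0$, and (\ref{mean}) needs only symmetry. The rest of the proof of Theorem \ref{t2}(ii) applies unchanged. $\Box$

\end{document}
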